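# How small does the gradient get? An exact integral test for stochastic gradient descent in a non-convex differentiable framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost sure rates for stochastic gradient descent (SGD) bound the gradient norm from above. The Kurdyka-Łojasiewicz (KŁ) analysis of Fest, Repetti and Chouzenoux needs the opposite information: it takes place on an event, of unknown probability, on which the gradient never becomes too small. We determine the lower envelope of the gradient norm of preconditioned SGD. At a possibly non-isolated local minimizer of codimension $d$ and order of flatness $p\ge2$, and for slowly decreasing step-sizes, the gradient norm falls below a non-increasing sequence infinitely often if and only if an explicit series diverges. When $d=2p$, the criterion does not depend on the Robbins-Monro step-sizes. For faster polynomial step-sizes, the gradient norm has a deterministic order of magnitude. These results give a zero-one law, with an explicit threshold, for the event of Fest, Repetti and Chouzenoux. For an arbitrary smooth KŁ function, we locate the threshold up to an error inversely proportional to the rank of the noise seen by the Hessian.

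**Keywords.** Stochastic gradient descent, lower envelope, integral test, Kurdyka-Łojasiewicz property.

**MSC.** 62L20, 60F15, 90C15, 90C26.

## 1. Introduction

We consider the problem
$$\underset{w\in\mathbb R^N}{\text{minimize}}\quad F(w),\tag{1.1}$$
where $F$ is of class $C^2$ and need not be convex, and the preconditioned SGD scheme
$$w_{k+1}=w_k-\alpha_kU_kf_k .\tag{1.2}$$
Here $\alpha_k>0$ is a deterministic step-size, $f_k$ estimates $\nabla F(w_k)$, and the matrix $U_k$ is built from the past.

Fest, Repetti and Chouzenoux [7] study (1.2) by applying the KŁ inequality to a Lyapunov function in which the tail of $\sum\alpha_k^2$ is an extra variable. The derivative in that variable must be dominated by $\nabla F(w_k)$. For this reason their Corollary 6.4, on the summability of $\alpha_k\|\nabla F(w_k)\|$, is restricted under additive noise to the event
$$\Xi_1=\bigcup_{m\ge1}\Big\{\limsup_{k\to\infty}\frac{(\sum_{i\ge k}\alpha_i^2)^{2-1/m}}{\|\nabla F(w_k)\|^2}<\infty\Big\}.\tag{1.3}$$
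For $\alpha_k\propto k^{-\gamma}$, a postulated decay of the gradient leads them to suggest that $\mathbb P(\Xi_1)=1$ from $\gamma=5/8$ on [7, Example 6.6].

The event (1.3) is decided by the rare times at which the gradient is unusually small. This raises the question studied here: *for which sequences $(\rho_k)$ does $\|\nabla F(w_k)\|\le\rho_k$ hold infinitely often?*

**Almost sure rates for SGD.** At a non-degenerate minimizer, the upper envelope is given by a law of the iterated logarithm [14, 16]. In the non-convex case, upper bounds on $\min_{i\le k}\|\nabla F(w_i)\|$ are proved in [20]. The lower bounds that we know concern the mean square error [9] or, in the recent work [15], the limit superior of the error on hard instances. Neither kind prevents the gradient from being much smaller along a subsequence.

**SGD and Łojasiewicz theory.** Tadić [22] proved convergence of the iterates, with upper rates, under the Łojasiewicz inequality. Dereich and Kassing [5], and Qiu, Ma and Milzarek [17], obtain convergence for $\gamma>2/3$. The Łojasiewicz inequality bounds the gradient from below by a power of the objective gap. It gives no lower bound in terms of $k$, because the gap can itself be exceptionally small.

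**Lower envelopes of random walks.** If $F=\frac12\|\cdot\|^2$, $\alpha_k=1/k$, $U_k=I$ and the noise is i.i.d., then $w_k$ is a sample mean. Our question is then the classical one treated by Chung and Erdős [4], Dvoretzky and Erdős [6] and, for planar Brownian motion, Spitzer [21]. In general, (1.2) has a nonlinear drift and state-dependent noise, and it is not Markovian. We therefore use Lyapunov functions of a radial variable, following Lamperti [11]. Perturbed powers of the radius are standard in that theory, where they give envelopes up to logarithmic factors [12, 13]. An exact test requires a supersolution and a subsolution that are both comparable to the Green function, from the length of one step up to the size of the typical fluctuations. We construct such a pair.

**Contributions.** Suppose that $(w_k)$ converges to a point near which $F$ grows like the $p$-th power of the distance to a manifold of codimension $d$ (Definition 5.3). For a positive non-increasing sequence $(\rho_k)$, set
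$$\varepsilon_k=\min\{1,\ \rho_k^{1/(p-1)}\alpha_k^{-1/p}\},\qquad 
\mathcal S_{d,p}(\rho)=\sum_k\min\big\{\varepsilon_k^d,\ \alpha_k^{2-2/p}\operatorname{cap}_d(\varepsilon_k)\big\},\tag{1.4}$$
where $\operatorname{cap}_d(\varepsilon)$ equals $1$ if $d<2$, $1/\log(2/\varepsilon)$ if $d=2$, and $\varepsilon^{d-2}$ if $d>2$. Under the noise assumptions of Section 5, we prove the following.

- For slowly decreasing step-sizes, $\liminf\|\nabla F(w_k)\|/\rho_k$ is $+\infty$ if (1.4) converges and $0$ if it diverges (Theorem 6.1). This covers polynomial step-sizes with $\gamma<1$ and $\gamma\le p/(2p-2)$.
- The convergence half holds at arbitrary limit points, under a rank condition (Theorem 6.2).
- For $p>2$ and $p/(2p-2)<\gamma\le1$, the gradient norm is of exact order $(\sum_{i\le k}\alpha_i)^{-(p-1)/(p-2)}$ (Theorem 6.4).
- For $\gamma\in(1/2,1)$, the event $\Xi_1$ occurs if and only if $\gamma$ exceeds an explicit number $\gamma^*(d,p)$ (Corollary 6.5). It is negligible on bounded trajectories of every KŁ function when $\gamma\le2/3$ (Proposition 6.6).

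We know of no earlier test of this kind for SGD, apart from the cases that reduce to a random walk.

**Article outline.** Section 2 introduces an abstract process. Section 3 builds the two Lyapunov functions, and Section 4 proves the integral test for that process. Section 5 shows that rescaled SGD satisfies the abstract assumptions. Section 6 contains the results on SGD, and Section 7 discusses their limits.

**Notation.** We work on a filtered probability space and write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\mathcal F_k$. The letters $c,C$ denote positive constants independent of $k$, and $x\asymp y$ means $cy\le x\le Cy$. Constants are deterministic, except in the pathwise arguments of Section 6. We use three standard facts.

- *Robbins-Siegmund lemma* [19]. Let $V_k,A_k\ge0$ be adapted, with $\mathbb E_kV_{k+1}\le V_k-A_k+e_k$ for a summable sequence $e_k\ge0$. Then a.s. $V_k$ converges and $\sum A_k<\infty$.
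- *Lévy's Borel-Cantelli lemma.* Up to a null set, events $A_k\in\mathcal F_{k+1}$ occur infinitely often exactly when $\sum\mathbb P_k(A_k)=\infty$.
- *Abel summation.* If $\nu_k\downarrow0$ and $\sum y_k/\nu_k$ converges, then $\sum_{j\ge k}y_j=o(\nu_k)$.

## 2. General assumptions and preliminary results

Let $(x_k)_{k\ge k_0}$ be an adapted process in a Euclidean space, with increments $\Delta_k=x_{k+1}-x_k$. Let $\tau$ be a stopping time and $(a_k)$ a deterministic sequence. We fix real numbers $d\ge1$, $L\ge1$ and $\beta\in(0,1/4]$.

### 2.1. Assumptions

**Assumption 2.1.**

(i) We have $a_k\to0$ and $0<a_{k+1}\le a_k\le(1+La_k)a_{k+1}$.

(ii) On $\{k<\tau\}$, $\mathbb E_k\|\Delta_k\|^{d+3}\le La_k^{(d+3)/2}$.

(iii) There are $\mathcal F_k$-measurable symmetric matrices $S_k$ such that, for every $R$, on $\{k<\tau,\|x_k\|\le R\}$,
$$\|\mathbb E_k\Delta_k\|\le C_Ra_k,\qquad\|\mathbb E_k[\Delta_k\Delta_k^\top]-a_kS_k\|\le C_Ra_k^{1+2\beta},$$
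$$\operatorname{tr}S_k\ge d,\qquad\langle x_k,S_kx_k\rangle\le\|x_k\|^2.\tag{2.1}$$

**Assumption 2.2.** Both inequalities in (2.1) are equalities, and $\sup_k\mathbb P(k<\tau,\|x_k\|>R)\to0$ as $R\to\infty$.

**Assumption 2.3.** The following hold for large $k$ and all $0<\varepsilon\le\sqrt{a_k}$.

(i) On $\{k<\tau\}$,
$$\mathbb P_k(\|x_{k+1}\|\le\varepsilon,\ k+1<\tau)\le L\varepsilon^da_k^{1/2}(a_k+\|x_k\|^2)^{-(d+1)/2}.$$

(ii) For every $K'$ there are an integer $J$ and $c>0$ such that, on $\{k<\tau,\|x_k\|^2\le K'a_k\}$,
$$\mathbb P_k(\|x_{k+J}\|\le\varepsilon\ \text{ or }\ \tau\le k+J)\ge c\,\varepsilon^da_k^{-d/2}.$$
Here the meaning of "large $k$" may depend on $K'$.

Assumption 2.1 says that, near the origin, $\|x_k\|$ resembles a Bessel process of dimension at least $d$, run with the clock $T_k=\sum_{k_0\le j<k}a_j$. Assumption 2.3 will not be needed for targets much larger than one step.

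### 2.2. Preliminary results

Until the end of Section 4, we fix deterministic radii $\varepsilon_k\in(0,1]$ with $\varepsilon_{k+1}\le(1+La_k)\varepsilon_k$. We put
$$G(\varepsilon)=\int_\varepsilon^2s^{1-d}\,ds\asymp\frac1{\operatorname{cap}_d(\varepsilon)},\qquad q_k=\big(G(\varepsilon_k)+a_k\varepsilon_k^{-d}\big)^{-1}.$$

**Proposition 2.4.** *Under Assumption 2.1(i):*

(i) *$a_k\ge c/k$, so that $T_k\to\infty$.*

(ii) *For $0<\varepsilon\le\varepsilon'\le1$, we have $\varepsilon^{2-d}\le2^{d-1}G(\varepsilon)$ and $G(\varepsilon)\le(\varepsilon'/\varepsilon)^{2^{d-1}}G(\varepsilon')$.*

(iii) *There is $L'$ such that $q_{k+1}\le e^{L'a_k}q_k$. If $\sum a_kq_k<\infty$, then $\varepsilon_k\to0$.*

*Proof.* Item (i) follows from $1/a_{k+1}\le1/a_k+L$. Restricting the integral to $[\varepsilon,2\varepsilon]$ gives the first bound of (ii). That bound reads $-\varepsilon G'/G\le2^{d-1}$, and integrating it gives the second.

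The first claim of (iii) follows from (ii) and the bounds on $\varepsilon_{k+1}/\varepsilon_k$ and $a_k/a_{k+1}$. It implies $q_n\le C\sum a_kq_k$ for large $n$, where the sum runs over $T_n-1\le T_k\le T_n$. If the series converges, then $q_n\to0$, and hence $\varepsilon_n\to0$. ∎

For a constant $K\ge2$ to be fixed in Section 3, let
$$Z_k=\|x_k\|^2+Ka_k .$$
When considering a single step, we abbreviate
$$a=a_k,\quad z=Z_k,\quad u=a/z\le1/K,\quad\zeta=Z_{k+1}-Z_k,\quad\mathcal G=\{\|\Delta_k\|\le\sqrt z/8\}.$$
We always take $k$ so large that $La\le1/8$. In particular $Z_{k+1}\ge a$.

**Lemma 2.5.** *Under Assumption 2.1, on $\{k<\tau\}$, we have $|\zeta|\le z/2$ on $\mathcal G$, and*
$$\mathbb P_k(\mathcal G^c)\le Cu^{(d+3)/2},\qquad\mathbb E_k[|\zeta|1_{\mathcal G^c}]\le Cau.\tag{2.2}$$
*Suppose also that $z\le R$. Let $h$ be $C^3$ on $[z/2,3z/2]$, with $z|h''(z)|+z^2\sup|h'''|\le A|h'(z)|$ for some $A\ge1$. Then*
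$$\mathbb E_k[(h(Z_{k+1})-h(z))1_{\mathcal G}]=a\big(h'(z)\operatorname{tr}S_k+2h''(z)\langle x_k,S_kx_k\rangle\big)+a|h'(z)|\,O(z^{2\beta}+Au^{2\beta}).\tag{2.3}$$
*The constants may depend on $R$, but not on $K$, $A$ or $h$.*

*Proof.* We have $\zeta=2\langle x_k,\Delta_k\rangle+\|\Delta_k\|^2-\vartheta$, where $0\le\vartheta=K(a_k-a_{k+1})\le Laz$. On $\mathcal G$ this gives $|\zeta|\le3\sqrt z\|\Delta_k\|+Laz\le z/2$. On $\mathcal G^c$ it gives $|\zeta|\le25\|\Delta_k\|^2$. Since $d+3\ge4$, Markov's inequality and Assumption 2.1(ii) yield (2.2), and also $\mathbb E_k[\zeta^21_{\mathcal G^c}]\le Ca^2$.

Now let $z\le R$. Then $\sqrt z\le Cz^{2\beta}$, $a\le\min\{z,Ru\}$ and $\mathbb E_k(\|\Delta_k\|^2-\vartheta)^2\le Ca^2$. Together with Assumption 2.1(iii), these bounds give
$$\begin{aligned}
\mathbb E_k[\zeta1_{\mathcal G}]&=a\operatorname{tr}S_k+O(az^{2\beta}+au),\\
\mathbb E_k[\zeta^21_{\mathcal G}]&=4a\langle x_k,S_kx_k\rangle+O(azu^{2\beta}),\\
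\mathbb E_k[|\zeta|^31_{\mathcal G}]&=O((az)^{3/2})=O(az^2u^{1/2}).
\end{aligned}\tag{2.4}$$
Taylor's formula now gives (2.3). ∎

## 3. Two Lyapunov functions modelled on the Green function

For $M\ge1$, consider functions $h$ with
$$h'(s)=-s^{-d/2}\exp\big(\pm(Ms^\beta-(a/s)^\beta)\big).$$
They satisfy
$$d\,h'(z)+2z\,h''(z)=\mp2\beta\,(Mz^\beta+u^\beta)\,|h'(z)|.\tag{3.1}$$
For $z\le R$, Lemma 2.5 applies to them with a constant $A$ that depends only on $M,R,d,\beta$. The two terms in (3.1) will absorb the two errors in (2.3). At the same time, the exponential factor stays between two positive constants on $[a,R]$, so no logarithm is lost.

### 3.1. A supersolution

Fix a smooth function $\chi:\mathbb R_+\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$H_k(z)=1+\int_z^\infty s^{-d/2}e^{s^\beta-(a_k/s)^\beta}\chi(s)\,ds.$$
Then
$$H_k(z)\asymp G(\min\{1,\sqrt z\})\qquad(z\ge a_k).\tag{3.2}$$

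**Proposition 3.1.** *Under Assumption 2.1, one can choose $K$ and $c>0$ so that, for every $\lambda\ge0$ and all large $k$, on $\{k<\tau\}$,*
$$\mathbb E_kH_{k+1}(Z_{k+1})\le e^{-\lambda a_k}H_k(Z_k)+C_\lambda a_k-c\,a_k^{1+\beta}Z_k^{-\beta-d/2}.$$

*Proof.* Write $h=H_k$, and first let $z\le1/2$. Then $h'(z)<0$, and $h''(z)\ge0$ because $\beta(z^\beta+u^\beta)\le1/2\le d/2$. By (2.1), the main term of (2.3) is at most $a(dh'(z)+2zh''(z))$.

Since $Z_{k+1}\ge a$, we always have $h(Z_{k+1})-h(z)\le Cza^{-d/2}$. By (2.2), the event $\mathcal G^c$ therefore contributes at most $Caz^{-d/2}u^{1/2}$. As $|h'(z)|\asymp z^{-d/2}$, we obtain
$$\mathbb E_kh(Z_{k+1})-h(z)\le a|h'(z)|\big(-2\beta(z^\beta+u^\beta)+C_0(z^{2\beta}+u^{2\beta})\big),$$
where $C_0$ does not depend on $K$. Choose $K\ge2$ and $z_0\in(0,1/2]$ such that $C_0K^{-\beta}\le\beta$ and $C_0z_0^\beta\le\beta$. For $z\le z_0$ we then have
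$$\mathbb E_kh(Z_{k+1})\le h(z)-c\,az^{-d/2}(z^\beta+u^\beta)+Ca.\tag{3.3}$$

Inequality (3.3) also holds for $z>z_0$. Its negative term is then $O(a)$, and $\mathcal G^c$ contributes $O(a^{-d/2}a^{(d+3)/2})$. If $z\le4$, the event $\mathcal G$ contributes $O(a)$, by (2.4) and a second-order expansion. (The matrices $S_k$ are bounded there, by Assumption 2.1(ii)-(iii).) If $z>4$, it contributes nothing, because $h$ is constant on $[z/2,\infty)$.

Finally, $H_{k+1}\le e^{La}H_k$ on $[a,\infty)$. Moreover $G(\sqrt z)=o(z^{\beta-d/2})$ as $z\to0$, so (3.2) gives $(\lambda+L)h(z)\le cz^{\beta-d/2}+C_\lambda$. Inserting these two bounds in (3.3) proves the claim. ∎

The constant $K$ is fixed from now on.

### 3.2. A subsolution

For $R\ge4$ and $M\ge1$, define
$$h_k(z)=\int_z^Rs^{-d/2}e^{-Ms^\beta+(a_k/s)^\beta}\,ds\quad(z>0),\qquad H_k^-=\max\{h_k,0\}.$$
The function $h_k$ is convex and decreasing. With constants depending on $R$ and $M$,
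$$H_k^-\le CH_k\ \text{ on }[a_k,\infty),\qquad H_k\le CH_k^-\ \text{ on }[a_k,R/2].\tag{3.4}$$

**Proposition 3.2.** *Under Assumptions 2.1 and 2.2, for every $R\ge4$ there are $M,K',C$ such that, for all large $k$, on $\{k<\tau\}$,*
$$\mathbb E_kH^-_{k+1}\big(Z_{k+1}\vee\tfrac12Z_k\big)\ge e^{a_k}H^-_k(Z_k)-Ca_k^{1-d/2}1_{\{Z_k\le K'a_k\}}.$$

*Proof.* The claim is trivial for $z\ge R$, so let $z<R$ and $h=h_k$. By convexity,
$$h(Z_{k+1}\vee z/2)-h(z)\ge-|h'(z)||\zeta|.\tag{3.5}$$
We use (3.5) and (2.2) on $\mathcal G^c$. On $\mathcal G$ we use (2.3) and (3.1), with $\operatorname{tr}S_k=d$ and $\langle x_k,S_kx_k\rangle=z(1-Ku)$. This gives
$$\mathbb E_kh(Z_{k+1}\vee z/2)-h(z)\ge a|h'(z)|\big(2\beta Mz^\beta+2\beta u^\beta-C_1z^{2\beta}-C_2u^{2\beta}\big),$$
where $C_2$ depends on $M$ but $C_1$ does not. The exponential factor in $h'$ is decreasing, and $s^{-d/2}\le z^{\beta-d/2}s^{-\beta}$ for $s\ge z$. Hence $h(z)\le2Rz^\beta|h'(z)|$.

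Choose $M$ such that $\beta M\ge C_1R^\beta+4(L+1)R$, and then $K'$ such that $C_2K'^{-\beta}\le2\beta$. For $z>K'a$ we obtain
$$\mathbb E_kh(Z_{k+1}\vee z/2)\ge(1+2(L+1)a)\,h(z).$$
Since $H^-_{k+1}\ge e^{-La}H^-_k$ on $[a,\infty)$, the claim follows in this case.

For $z\le K'a$, it follows from (3.5), because $\mathbb E_k|\zeta|\le Ca$ and $h(z)+|h'(z)|\le Ca^{-d/2}$. ∎

## 4. An almost sure integral test

We say that a *hit* occurs at time $k$ if $\|x_k\|\le\varepsilon_k$.

### 4.1. A hitting estimate

**Lemma 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold and that $\sum a_kq_k=\infty$. Suppose also that Assumption 2.3(ii) holds or that $\varepsilon_k^2/a_k\to\infty$. For every $R\ge4$, there are $c>0$ and deterministic indices $m_1<m_2<\cdots$ such that $\sum_jq_{m_j}=\infty$ and*
$$\mathbb P_{m_j}\big(\tau\le m_{j+1},\text{ or a hit occurs in }[m_j,m_{j+1}]\big)\ge c\,q_{m_{j+1}}\quad\text{on }\{m_j<\tau,\ Z_{m_j}\le R/2\}.$$

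*Proof.* Take $M,K'$ from Proposition 3.2 and $J$ from Assumption 2.3(ii). Put $J=0$ if that assumption is not made. Let $T\ge1$ be a constant to be chosen below.

Given $m=m_j$, let $n$ be the first index with $T_n-T_m\ge T$, and put $m_{j+1}=n+J$. If $m_1$ is large, then $T_{m_{j+1}}-T_m\le T+1$. On $[m,m_{j+1}]$ we therefore have
$$a_k\asymp a_m,\qquad q_k\le Cq_m,\qquad\varepsilon:=\min_{m\le k\le m_{j+1}}\varepsilon_k\ge c\,\varepsilon_{m_{j+1}}.\tag{4.1}$$
In particular $\sum q_{m_j}=\infty$.

Let $\sigma$ be the first $k\ge m$ such that $\|x_k\|\le\varepsilon$ or $k\ge\tau$. It suffices to bound $P=\mathbb P_m(\sigma\le n+J)$ from below, and we may assume that $\sigma>m$. Set
$$W_k=H_k^-(Z_k\vee\varepsilon^2/2),\qquad\mathcal N=\#\{k:\ m\le k<\sigma\wedge n,\ Z_k\le K'a_k\}.$$
By (3.2) and (3.4), $W_k\le CG(\varepsilon)$. For $k<\sigma$ we have $Z_k>\varepsilon^2$, so $W_k=H_k^-(Z_k)$ and $W_{k+1}\ge H^-_{k+1}(Z_{k+1}\vee Z_k/2)$. We apply Proposition 3.2 to $e^{-(T_k-T_m)}W_k$, stopped at $\sigma\wedge n$, and get
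$$W_m\le CG(\varepsilon)P+e^{-T}\mathbb E_m[W_n1_{\{\sigma>n\}}]+Ca_m^{1-d/2}\,\mathbb E_m\mathcal N.\tag{4.2}$$

*The second term.* By (3.4) and Proposition 3.1 with $\lambda=0$,
$$\mathbb E_m[W_n1_{\{\sigma>n\}}]\le C\big(H_m(Z_m)+T+1\big)\le C(T+2)W_m.$$
These constants do not depend on $T$. We choose $T$ so that the second term of (4.2) is at most $W_m/2$.

*The third term.* If $\varepsilon^2\ge K'a_m$, then $\mathcal N=0$. This is always the case when $\varepsilon_k^2/a_k\to\infty$ and $m_1$ is large. Otherwise we apply Assumption 2.3(ii) with the radius $\varepsilon\wedge\sqrt{a_k}\asymp\varepsilon$. At each time $k$ counted by $\mathcal N$, it gives $\mathbb P_k(k<\sigma\le k+J)\ge c\varepsilon^da_m^{-d/2}$. At most $J$ of the events $\{k<\sigma\le k+J\}$ occur together. Summing over $k$ thus gives $c\varepsilon^da_m^{-d/2}\mathbb E_m\mathcal N\le JP$.

Since $W_m\ge c$ by (3.4), inequality (4.2) becomes $c\le(G(\varepsilon)+a_m\varepsilon^{-d})P$. We conclude by (4.1) and Proposition 2.4(ii). ∎

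### 4.2. Main result

**Theorem 4.2.** *Let Assumption 2.1 hold.*

(i) *Suppose that Assumption 2.3(i) holds or that $\varepsilon_k^2/a_k\to\infty$. If $\sum a_kq_k<\infty$, then a.s. on $\{\tau=\infty\}$ there are finitely many hits.*

(ii) *Suppose that Assumption 2.2 holds, and that Assumption 2.3(ii) holds or $\varepsilon_k^2/a_k\to\infty$. If $\sum a_kq_k=\infty$, then a.s. on $\{\tau=\infty\}$ there are infinitely many hits.*

*Proof.* (i) Let $V_k=q_kH_k(Z_k)1_{\{k<\tau\}}$. Proposition 3.1 with $\lambda=L'+1$ gives
$$\mathbb E_kV_{k+1}\le e^{-a_k}V_k+Ca_kq_k-c\,q_{k+1}a_k^{1+\beta}Z_k^{-\beta-d/2}1_{\{k<\tau\}}.$$
By the Robbins-Siegmund lemma, $V_k$ converges and $\sum a_kV_k<\infty$, so $V_k\to0$. The same lemma shows that, on $\{\tau=\infty\}$,
$$\sum_kq_{k+1}a_k^{1+\beta}Z_k^{-\beta-d/2}<\infty.\tag{4.3}$$

Put $\bar\varepsilon_k=\varepsilon_k\vee\sqrt{a_k}$, and note that $1/q_k\le G(\bar\varepsilon_k)+2a_k\varepsilon_k^{-d}$. Let $I$ be the set of indices such that $a_k\varepsilon_k^{-d}\le2^{d-1}G(\bar\varepsilon_k)$. By Proposition 2.4(ii), $I$ contains every $k$ with $\varepsilon_k^2\ge a_k$.

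A hit at a time $k\in I$ gives $Z_k\le(K+1)\bar\varepsilon_k^2$, and hence $V_k\ge cq_kG(\bar\varepsilon_k)\ge c$ on $\{\tau=\infty\}$. So there are finitely many such hits. This completes the proof when $\varepsilon_k^2/a_k\to\infty$.

If $k+1\notin I$, then $\varepsilon_{k+1}\le\sqrt{a_k}$ and $\varepsilon_{k+1}^d\le Ca_kq_{k+1}$. Assumption 2.3(i) gives
$$\mathbb P_k(\text{hit at }k+1,\ k+1<\tau)\le Cq_{k+1}a_k^{3/2}Z_k^{-(d+1)/2}\le Cq_{k+1}a_k^{1+\beta}Z_k^{-\beta-d/2}.$$
We conclude by (4.3) and Lévy's lemma.

(ii) We use the argument behind Jeulin's lemma [10]. Suppose that the event $E=\{\tau=\infty,\text{ finitely many hits}\}$ has probability $4\eta>0$. Choose $R\ge4$ such that $\mathbb P(k<\tau,Z_k>R/2)\le\eta$ for all $k$. By Lemma 4.1 and Lévy's lemma,
$$Y=\sum_jq_{m_{j+1}}1_{\{Z_{m_j}\le R/2\}}<\infty\quad\text{a.s. on }E.$$
Choose $y$ such that $E'=E\cap\{Y\le y\}$ has probability at least $2\eta$. Then $y\ge\mathbb E[Y1_{E'}]\ge\eta\sum_jq_{m_{j+1}}=\infty$, a contradiction. ∎

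## 5. Building the process $(x_k)$ for generic SGD

### 5.1. Assumptions

In (1.2), the process $(w_k)$ is adapted. We write $g_k=U_kf_k$, $\bar g_k=\mathbb E_kg_k$ and $\xi_k=g_k-\bar g_k$. The next assumption is in force from now on.

**Assumption 5.1.** The step-sizes are non-increasing and tend to $0$. There are constants $\mu,\delta>0$ and a $C^2$ field $\Sigma$ of positive semidefinite matrices with the following property. Almost every bounded trajectory admits a finite $\Lambda$ such that, for all $k$:

(i) $\langle\nabla F(w_k),\bar g_k\rangle\ge\mu\|\nabla F(w_k)\|^2$ and $\|\bar g_k\|\le\Lambda\|\nabla F(w_k)\|$;

(ii) $\mathbb E_k\|\xi_k\|^{N+3}\le\Lambda$;

(iii) $\|\mathbb E_k[\xi_k\xi_k^\top]-\Sigma(w_k)\|\le\Lambda\alpha_k^\delta$.

The following assumption is optional.

**Assumption 5.2.** In the same sense, the law of $\xi_k$ given $\mathcal F_k$ has a density $\pi_k$ with
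$$\Lambda^{-1}1_{\{\|y\|\le1/\Lambda\}}\le\pi_k(y)\le\Lambda(1+\|y\|)^{-N-1}.$$

**Definition 5.3.** Let $p\ge2$ be real and $d\in\{1,\dots,N\}$. A point $w^*$ is a *minimizer of type $(d,p)$* if it lies on a $C^3$ submanifold $\mathcal M$ of codimension $d$ with the following two properties. First, near $w^*$ and with $D=\operatorname{dist}(\cdot,\mathcal M)$,
$$F-F(w^*)\asymp D^p,\qquad\|\nabla F\|\asymp D^{p-1},\qquad\|\nabla^2F\|\le CD^{p-2}.$$
Second, $\Sigma(w^*)$ is positive definite on the normal space of $\mathcal M$. We denote by $\Omega_{d,p}$ the event that $(w_k)$ converges to such a point.

We call the step-sizes *$p$-slow* if
$$\ell:=\limsup_{k\to\infty}\ \alpha_k^{2/p-2}\big(\alpha_k/\alpha_{k+1}-1\big)<\infty.$$
When $p=2$ and $\ell>0$, we also require in the definition of $\Omega_{d,2}$ that the limit $w^*$ satisfy
$$\ell<\mu\liminf_{w\to w^*,\,w\notin\mathcal M}\frac{\|\nabla F(w)\|^2}{F(w)-F(w^*)}.\tag{5.1}$$

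**Remark 5.4.**

(i) Assumption 5.1 covers independent mini-batch sampling from a finite sum of $C^3$ functions, with uniformly positive definite preconditioners $U_k=U(w_k)+O(\alpha_k^\delta)$ and $U$ of class $C^2$. Assumption 5.2 holds if independent standard Gaussian noise is added to $f_k$.

(ii) At a minimizer of type $(d,p)$, the KŁ inequality holds with desingularizing function $Cs^{1/p}$. Conversely, let $F$ be $C^4$ and satisfy $\|\nabla F\|^2\ge c(F-F(w^*))$ near a local minimizer $w^*$. Then the nearby critical points form a $C^3$ manifold whose tangent space is the kernel of the Hessian [18]. If $\Sigma(w^*)$ is invertible and the Hessian has rank $d\ge1$, then $w^*$ is of type $(d,2)$.

(iii) The step-sizes $\alpha k^{-\gamma}$ are $p$-slow exactly when $\gamma\le\gamma_p:=p/(2p-2)$, and $\ell=0$ when $\gamma<\gamma_p$. For $\alpha_k=\alpha/k$, condition (5.1) is the usual lower bound on $\alpha$.

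### 5.2. Choice of coordinates

We use two charts, each on a small open ball $B$ centred at a point $w^*$.

*Chart A: $w^*$ is of type $(d,p)$.* Write $\mathcal M=\phi^{-1}(0)$ locally, where $\phi$ is a $C^3$ submersion into $\mathbb R^d$ with Jacobian $\phi'$. Set $\Phi=(\phi'\Sigma\phi'^\top)^{-1/2}\phi$ and $S=I_d$. Note that $\|\Phi\|\asymp D$.

*Chart B: $F$ is $C^4$, and $Q=\nabla^2F\,\Sigma\,\nabla^2F$ has rank at least $d$ at $w^*$.* Here we take $p=2$. After a rotation, the upper left $d\times d$ block $Q_{11}$ is positive definite near $w^*$. For a small $\eta>0$, set
$$A=\begin{pmatrix}Q_{11}^{-1/2}&0\\-\eta Q_{21}Q_{11}^{-1}&\eta I\end{pmatrix},\qquad\Phi=A\nabla F,\qquad S=AQA^\top.$$
Then $S=\operatorname{diag}\big(I_d,\eta^2(Q_{22}-Q_{21}Q_{11}^{-1}Q_{12})\big)$, so $0\preceq S\preceq I$ and $\operatorname{tr}S\ge d$. The first $d$ components of $\nabla F$ form a submersion, which we call $\phi$.

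In both cases we cut $\Phi$ off outside a neighbourhood of $\bar B$, so that it is $C^2$ with compact support. Near $\bar B$,
$$\|\Phi\|^{p-1}\asymp\|\nabla F\|,\qquad\Phi'\Sigma\Phi'^\top=S+O(\|\Phi\|),\qquad\|\Phi\|\ge c\|\phi\|.\tag{5.2}$$
Completing $\phi$ to a system of coordinates shows that, for every ball $B_s$ of radius $s$,
$$\operatorname{vol}\big(B_s\cap B\cap\{\|\Phi\|\le r\}\big)\le Cr^ds^{N-d}.\tag{5.3}$$
In Chart A, we also have $\operatorname{vol}(B_s\cap\{\|\Phi\|\le r\})\ge cr^ds^{N-d}$ when $B_s$ is small, centred on $\mathcal M$ near $\bar B$, and $r=O(s)$.

Given integers $\Lambda$ and $k_0$, with $k_0$ large, let $\tau$ be the first $k\ge k_0$ at which $w_k\notin B$ or one of the assumed bounds fails with this $\Lambda$. These conditions are $\mathcal F_k$-measurable, so $\tau$ is a stopping time. The points admitting a chart of a given kind are covered by countably many balls $B$. It therefore suffices to prove each almost sure statement on $\{\tau=\infty\}$.

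**Proposition 5.5.** *Let the step-sizes be $p$-slow, and set*
$$b_k=\alpha_k^{1/p},\qquad a_k=\alpha_k^{2-2/p},\qquad x_k=\Phi(w_k)/b_k.$$
*For suitable $L$ and $\beta$:*

(i) *Assumption 2.1 holds in both charts.*

(ii) *Assumption 2.2 holds in Chart A, provided that (5.1) holds when $p=2$.*

(iii) *Under Assumption 5.2, Assumption 2.3(i) holds in both charts, and Assumption 2.3(ii) holds in Chart A.*

*Proof.* We work on $\{k<\tau\}$ and use the identities $\sqrt{a_k}=\alpha_k/b_k=b_k^{p-1}$.

(i) Slowness gives $\alpha_k/\alpha_{k+1}=1+O(a_k)$, and hence Assumption 2.1(i). It also gives
$$\Delta_k=\frac{\Phi(w_{k+1})-\Phi(w_k)}{b_{k+1}}+O(a_k)x_k.$$
The map $\Phi$ is bounded and Lipschitz, and $a_k/b_k\le C\sqrt{a_k}$. Thus $\|\Delta_k\|\le C\sqrt{a_k}(1+\|\xi_k\|)$, which proves Assumption 2.1(ii).

If $\|x_k\|\le R$, then $\|\bar g_k\|\le Cb_k^{p-1}=C\sqrt{a_k}$ by (5.2). Taylor's formula gives
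$$\Delta_k=-\sqrt{a_k}\,\Phi'(w_k)\xi_k+O\big(a_k(1+\|\xi_k\|^2)\big).$$
Hence $\mathbb E_k\Delta_k=O(a_k)$ and $\mathbb E_k[\Delta_k\Delta_k^\top]=a_kS(w_k)+a_kO(b_k+\alpha_k^\delta)$. This is Assumption 2.1(iii) for small $\beta$.

(ii) Equality holds in (2.1) because $S=I_d$. Let $\tilde F\ge0$ be $F-F(w^*)$ multiplied by a smooth cutoff, equal to $1$ near $\bar B$ and supported where the estimates of Definition 5.3 hold. Then $\|\nabla^2\tilde F\|\le C\min\{1,D^{p-2}\}$. Since $\min\{1,y^{p-2}\}\le y^{1-2/p}$, on the segment $[w_k,w_{k+1}]$ we have
$$\|\nabla^2\tilde F\|\le CD(w_k)^{p-2}+C(\alpha_k\|g_k\|)^{1-2/p}.$$
Set $W_k=\tilde F(w_k)/\alpha_k$, so that $W_k\asymp\|x_k\|^p$ on $\{k<\tau\}$. For any $\ell'>\ell$ and large $k$, Taylor's formula gives
$$\mathbb E_kW_{k+1}\le(1+\ell'a_k)\Big(W_k-\mu\|\nabla F(w_k)\|^2+Ca_k(1+\|x_k\|^{p-2})\Big).$$

The second factor is at most $(1-\ell''a_k)W_k+Ca_k$ for some $\ell''>\ell'$. For $p>2$, this follows from $\|\nabla F(w_k)\|^2\asymp a_k\|x_k\|^{2p-2}$ and $2p-2>p$. For $p=2$, it follows from (5.1), with $B$ small and $\ell'$ close to $\ell$. Therefore $\mathbb E_kW_{k+1}\le(1-ca_k)W_k+Ca_k$, and $\sup_k\mathbb E[W_k1_{\{k<\tau\}}]<\infty$. Markov's inequality completes the proof of (ii).

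(iii) Let $r=\varepsilon b_{k+1}\le\alpha_k$ and $y=\|x_k\|/\sqrt{a_k}=\|\Phi(w_k)\|/\alpha_k$. If $\|\Phi(w_{k+1})\|\le r$, then $1+\|\xi_k\|\ge c(1+y)$. By (5.3), the shell $2^j\le1+\|\xi_k\|<2^{j+1}$ contributes at most
$$C2^{-j(N+1)}(r/\alpha_k)^d2^{j(N-d)}$$
to the probability in Assumption 2.3(i). The sum over the relevant shells is at most $C(r/\alpha_k)^d(1+y)^{-d-1}$, which is the required bound.

Now work in Chart A, and let $\|x_k\|^2\le K'a_k$. There is $v\in\mathcal M$ with $\|v-w_k\|\le C\alpha_k$. Divide $[w_k,v]$ into a fixed number $J$ of equal segments of length at most $s=\alpha_k/(8\Lambda)$, with endpoints $v_0=w_k,\dots,v_J=v$. We ask that $\|w_{k+j}-v_j\|\le s$ for $1\le j\le J$, and that $\|\Phi(w_{k+J})\|\le\varepsilon b_{k+J}$.

Along such a path, each displacement is at most $3s$, while $\alpha_{k+j}\sim\alpha_k$ and $\bar g_{k+j}=O(\alpha_k^{p-1})$. For large $k$, the required noise values thus have norm at most $1/\Lambda$. Unless $\tau$ has already occurred, each of the first $J-1$ steps succeeds with conditional probability at least $c$. The last one succeeds with conditional probability at least $c(\varepsilon b_k/\alpha_k)^d=c\varepsilon^da_k^{-d/2}$. This proves Assumption 2.3(ii). ∎

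## 6. Application to the generic SGD scheme

### 6.1. The lower envelope for general step-sizes

**Theorem 6.1 (Integral test).** *Let the step-sizes be $p$-slow, and let $(\rho_k)$ be positive and non-increasing. Suppose that Assumption 5.2 holds or that $\rho_k/\alpha_k^{p-1}\to\infty$. Then, a.s. on $\Omega_{d,p}$,*
$$\liminf_{k\to\infty}\frac{\|\nabla F(w_k)\|}{\rho_k}=\begin{cases}+\infty&\text{if }\mathcal S_{d,p}(\rho)<\infty,\\0&\text{if }\mathcal S_{d,p}(\rho)=\infty.\end{cases}$$

*Proof.* We use Chart A. For rational $t>0$, consider the radii
$$\varepsilon_k(t)=\min\{1,\ t\rho_k^{1/(p-1)}/b_k\}.$$
They satisfy $\varepsilon_{k+1}(t)\le(b_k/b_{k+1})\varepsilon_k(t)$, so they are admissible in Section 2.2. If $\rho_k/\alpha_k^{p-1}\to\infty$, then $\varepsilon_k(t)^2/a_k\to\infty$. By Proposition 2.4(ii), the corresponding $a_kq_k$ is comparable to the general term of (1.4), for every $t$.

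We apply Proposition 5.5 and Theorem 4.2. If the series diverges, then $\|\Phi(w_k)\|\le t\rho_k^{1/(p-1)}$ infinitely often. If it converges, then $\varepsilon_k(t)\to0$ by Proposition 2.4(iii), and $\|\Phi(w_k)\|>t\rho_k^{1/(p-1)}$ eventually. Since $t$ is arbitrary, (5.2) gives the result. ∎

The convergence half needs no information on the shape of the critical set.

**Theorem 6.2 (Arbitrary limit points).** *Let $F$ be $C^4$, and let the hypotheses of Theorem 6.1 hold with $p=2$. Suppose that $\mathcal S_{d,2}(\rho)<\infty$. Then $\|\nabla F(w_k)\|/\rho_k\to\infty$ a.s. on the event that $(w_k)$ converges to a point at which $\nabla^2F\,\Sigma\,\nabla^2F$ has rank at least $d$.*

*Proof.* Repeat the previous proof in Chart B, using only Theorem 4.2(i). ∎

In one codimension, the step-sizes disappear from the test.

**Corollary 6.3.** *In Theorem 6.1, let $d=2p$ and $\sum\alpha_k^2<\infty$. Then the limit inferior is $+\infty$ if $\sum\rho_k^2<\infty$, and $0$ otherwise.*

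*Proof.* The general term of (1.4) differs from $a_k\varepsilon_k^{2p-2}=\min\{a_k,\rho_k^2\}$ only when $\varepsilon_k^2<a_k$. The difference is then at most $a_k^p=O(\alpha_k^2)$. If the non-increasing sequence $\min\{a_k,\rho_k^2\}$ is summable, it is $o(1/k)$. Since $a_k\ge c/k$, it then equals $\rho_k^2$ for large $k$. ∎

For instance, consider a non-degenerate minimizer in $\mathbb R^4$ and step-sizes $\alpha k^{-\gamma}$. Whatever $\gamma\in(1/2,1)$, we get
$$\liminf\sqrt{k\log k}\,\|\nabla F(w_k)\|=0,\qquad\sqrt{k(\log k)^{1+\eta}}\,\|\nabla F(w_k)\|\to\infty\quad(\eta>0).$$

### 6.2. Polynomial step-sizes

From now on $\alpha_k=\alpha k^{-\gamma}$. Beyond the exponent $\gamma_p=p/(2p-2)$, there are no exceptionally small gradients. Upper bounds of the form below go back to Tadić [22]. Step 2 of the proof adapts the trap-avoidance idea of Brandière and Duflo [3].

**Theorem 6.4.** *Let $p>2$, $\gamma\in(\gamma_p,1]$ and $t_k=\sum_{i\le k}\alpha_i$. Then, a.s. on $\Omega_{d,p}$, we have $\|\nabla F(w_k)\|\asymp t_k^{-(p-1)/(p-2)}$ for all large $k$.*

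*Proof.* We work in Chart A, on $\Omega_{d,p}\cap\{\tau=\infty\}$. Let $\sigma_k=k^{1/2-\gamma}$. Since $\gamma>\gamma_p$, the sequence $k\alpha_k\sigma_k^{p-2}$ decays polynomially. We can therefore choose $\nu_k=k^\eta\sigma_k$, with $\eta>0$ small, such that
$$k\alpha_k\nu_k^{p-1}=o(\sigma_k),\qquad\nu_k^2=o(\sigma_k).\tag{6.1}$$
Let $r_k=\sum_{j\ge k}\alpha_j\xi_j1_{\{j<\tau\}}$. As $\sum\alpha_j^2/\nu_j^2<\infty$, martingale convergence and Abel summation give $r_k=o(\nu_k)$ a.s. The points $v_k=w_k-r_k$ satisfy $v_{k+1}=v_k-\alpha_k\bar g_k$ and converge to a point of $\mathcal M$. Put $u_k=D(v_k)$.

*Step 1: $u_k\ge\nu_k$ for infinitely many $k$.* At such a time, $D(w_k)\sim u_k$. If $k$ is large, then
$$u_{k+1}\ge u_k-C\alpha_ku_k^{p-1}\ge\nu_k(1-C\alpha_k\nu_k^{p-2})\ge\nu_{k+1},$$
because $\alpha_k\nu_k^{p-2}=o(1/k)$. Hence $u_k\ge\nu_k$ for all large $k$.

The Hessian bound now gives $\nabla F(v_k)=\nabla F(w_k)+o(u_k^{p-1})$. With $E_k=F(v_k)-F(w^*)\asymp u_k^p$, it follows that
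$$E_k-E_{k+1}=\alpha_k\langle\nabla F(v_k),\bar g_k\rangle+O(\alpha_k^2\|\bar g_k\|^2)\asymp\alpha_kE_k^{2-2/p}.$$
Thus $E_{k+1}^{2/p-1}-E_k^{2/p-1}\asymp\alpha_k$. Summing gives $D(w_k)\sim u_k\asymp t_k^{-1/(p-2)}$, which is the claim.

*Step 2: the event $A$ that $u_k<\nu_k$ for all large $k$ is null.* On $A$, (6.1) gives $u_k\le C\sum_{j\ge k}\alpha_j\nu_j^{p-1}=o(\sigma_k)$. Let $\Phi_1$ be the first component of $\Phi$. Expanding $\Phi_1(v_k)=o(\sigma_k)$ around $w_k$ shows that
$$Y_k:=\sigma_k^{-1}\big(\Phi_1(w_k)-\langle\nabla\Phi_1(w_k),r_k\rangle\big)\to0\quad\text{on }A.$$

If $B$ is small, then $\langle\nabla\Phi_1(w),\Sigma(w')\nabla\Phi_1(w)\rangle\ge1/2$ for all $w,w'\in B$. For large $k$, the variance of $Y_k$ given $\mathcal F_k$ is therefore at least $c\,\mathbb P_k(\tau=\infty)$, which tends to $c$ on $A$. Its centred conditional fourth moment is bounded, by Burkholder's inequality. Writing $y=\mathbb E_kY_k$, we have on $A$, eventually,
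$$\mathbb E_kY_k^2\ge y^2+c/2,\qquad\mathbb E_kY_k^4\le8y^4+C.$$
The Paley-Zygmund inequality then gives $\mathbb P_k(|Y_k|\ge c')\ge c'$ for a deterministic $c'>0$.

On the other hand, for each $m$, Lévy's zero-one law gives
$$\limsup_k\mathbb P_k(|Y_k|\ge c')\le1_{\{\sup_{j\ge m}|Y_j|\ge c'\}}\quad\text{a.s.}$$
On $A$, the right-hand side vanishes for large $m$. Hence $\mathbb P(A)=0$. ∎

Define the exponent
$$\kappa=\limsup_{k\to\infty}\frac{-\log\|\nabla F(w_k)\|}{\log k}.$$
Let $\gamma\in(1/2,1)$ and let Assumption 5.2 hold. Taking powers of $k$ for $\rho_k$ in Theorem 6.1, and using Theorem 6.4, we obtain, a.s. on $\Omega_{d,p}$,
$$\frac{\kappa}{p-1}=\begin{cases}\dfrac\gamma p+\dfrac1d&\text{if }\gamma\le\gamma_p,\ d\le2,\\[2mm]\dfrac\gamma p+\min\Big\{\dfrac1d,\dfrac{1-\gamma/\gamma_p}{d-2}\Big\}&\text{if }\gamma\le\gamma_p,\ d\ge3,\\[2mm]\dfrac{1-\gamma}{p-2}&\text{if }\gamma>\gamma_p.\end{cases}$$
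For $p>2$, the exponent is continuous at $\gamma_p$ when $d\ge3$, and it jumps there when $d\le2$.

### 6.3. The event $\Xi_1$

Let $\gamma\in(1/2,1)$. Since $\sum_{i\ge k}\alpha_i^2\asymp k^{1-2\gamma}$, we have $\Xi_1=\{\kappa<2\gamma-1\}$. The next two results do not use Assumption 5.2.

**Corollary 6.5 (Zero-one law).** *Put $d'=\max\{d-2,0\}$ and*
$$\gamma^*(d,p)=\frac{p(p-1+d')}{2(p-1)^2+d'(p+1)}\quad(2\le p\le3),\qquad\gamma^*(d,p)=\frac{2p-3}{3p-5}\quad(p\ge3).$$
*Almost surely on $\Omega_{d,p}$, the event $\Xi_1$ occurs if and only if $\gamma>\gamma^*(d,p)$.*

*Proof.* First let $\gamma\le\gamma_p$. We apply Theorem 6.1 to $\rho_k=k^{-\nu}$, for rational $\nu\in(0,2\gamma-1)$. Since $\nu<\gamma$, we have $\rho_k/\alpha_k^{p-1}\to\infty$, and the general term of (1.4) is comparable to $a_k\operatorname{cap}_d(\varepsilon_k)$. The series converges for some such $\nu$ if and only if
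$$\frac\gamma{\gamma_p}+d'\Big(\frac{2\gamma-1}{p-1}-\frac\gamma p\Big)>1.$$
This says that $\gamma$ exceeds the first fraction in the statement. That fraction is a weighted mean of $\gamma_p$ and $p/(p+1)$. It is therefore at most $\gamma_p$ when $p\le3$, and at least $\gamma_p$ when $p\ge3$.

Now let $\gamma>\gamma_p$. By Theorem 6.4, $\Xi_1$ occurs if and only if $(1-\gamma)(p-1)/(p-2)<2\gamma-1$. This says that $\gamma$ exceeds the second fraction. The difference between that fraction and $\gamma_p$ has the sign of $(p-2)(p-3)$. Combining the two regimes proves the claim. ∎

| Hessian rank $d$ | Exponent $\kappa$ | $\Xi_1$ occurs |
|---|---|---|
| $1$ | $1+\gamma/2$ | never |
| $2$ | $(1+\gamma)/2$ | never |
| $3$ | $\min\{1/3+\gamma/2,\ 1-\gamma/2\}$ | iff $\gamma>4/5$ |
| $4$ | $1/2$ | iff $\gamma>3/4$ |
| $\ge5$ | $\gamma/2+(1-\gamma)/(d-2)$ | iff $\gamma>(2d-2)/(3d-4)$ |

*Table 1. Minimizers of type $(d,2)$, for $\gamma\in(1/2,1)$. The middle column uses Assumption 5.2.*

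The infimum of $\gamma^*$ is $2/3$. We now show that no KŁ function allows a smaller exponent.

We use the KŁ property in its uniformized form [2, Lemma 6]. Suppose that $F$ is a KŁ function, equal to a constant $\bar F$ on a compact set. Then there is a continuous concave function $\varphi$, with $\varphi(0)=0$ and $\varphi'>0$, such that $\varphi'(F-\bar F)\|\nabla F\|\ge1$ near that set wherever $F-\bar F$ is positive and small. The telescoping step below is the usual one in KŁ theory [1, 2].

**Proposition 6.6.**

(i) *Let $F$ be a KŁ function and $\gamma\le2/3$. Then $\Xi_1$ fails a.s. on the event that $(w_k)$ is bounded.*

(ii) *Let $F$ be $C^4$, $d\ge3$ and $\gamma>\frac23+\frac2{9d-12}$. Then $\Xi_1$ occurs a.s. on the event of Theorem 6.2.*

*Proof.* The bound in (ii) equals $\gamma^*(d,2)$. So (ii) follows from Theorem 6.2 and the computation in Corollary 6.5.

For (i), define $\tau$ with an arbitrary ball $B$, and work on $\{\tau=\infty\}$. We have
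$$F(w_{k+1})=F(w_k)-\alpha_k\langle\nabla F(w_k),\bar g_k\rangle-\alpha_k\langle\nabla F(w_k),\xi_k\rangle+O(\alpha_k^2\|g_k\|^2).\tag{6.2}$$
The series of the last two terms converge a.s., and $F$ is bounded on $B$. Hence $F(w_k)$ has a limit $F_\infty$, and $\mathcal T_k=\sum_{j\ge k}\alpha_j\|\nabla F(w_j)\|^2$ is finite.

For $0<\nu<2\gamma-1$, those two series still converge after their terms are multiplied by $k^\nu$. For the martingale, this holds because $2\nu\le\gamma$, so its predictable quadratic variation is at most $C\mathcal T_{k_0}$. Summing (6.2) and using Abel summation, we get
$$\mu\mathcal T_k\le F(w_k)-F_\infty+o(k^{-\nu}).$$

On $\Xi_1$, there are $\theta\in(0,1)$ and a rational $\nu<2\gamma-1$ such that $\|\nabla F(w_k)\|\ge k^{-\theta\nu}$ eventually. For large $k$, either $F(w_k)-F_\infty\ge\mu\mathcal T_k/2$ or $\mathcal T_k\le k^{-\nu}$. In the first case we use the KŁ inequality near the set of cluster points. In the second we use the lower bound on the gradient. In both cases,
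$$\|\nabla F(w_k)\|^{-1}\le\psi(\mathcal T_k),\qquad\psi(s)=\varphi'(\mu s/2)+s^{-\theta}.$$
The function $\psi$ is decreasing and integrable at $0$. Therefore
$$\alpha_k\|\nabla F(w_k)\|\le\psi(\mathcal T_k)(\mathcal T_k-\mathcal T_{k+1})\le\int_{\mathcal T_{k+1}}^{\mathcal T_k}\psi$$
is summable. This forces $\gamma+\theta\nu>1$, whereas $\gamma+\theta\nu<3\gamma-1\le1$. ∎

The last example shows that Assumption 5.1(iii) cannot be replaced by spectral bounds on $U_k$. It uses the elliptic random walk construction of Georgiou, Menshikov, Mijatović and Wade [8].

**Example 6.7.** Let $N\ge2$ and $F=\frac12\|\cdot\|^2$, and let the variables $f_k-w_k$ be independent standard Gaussian vectors. Take $U_k=P_k+\theta(I-P_k)$, where $\theta>0$ and $P_k$ is the orthogonal projector onto a line containing $0$ and $w_k$. Then $w_k\to0$ a.s., by the Robbins-Siegmund lemma.

The proof of Proposition 5.5(i)-(ii) applies with $\Phi(w)=w$ and $S_k=U_k^2$. Equality holds in (2.1) with the real number
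$$d=1+(N-1)\theta^2.$$
By Theorem 4.2, Corollary 6.5 holds with this $d$ and $p=2$. Thus, in every dimension, $\mathbb P(\Xi_1)=0$ for all $\gamma\in(1/2,1)$ if $\theta^2\le1/(N-1)$. Conversely, for any $\gamma\in(2/3,1)$, a large $\theta$ gives $\mathbb P(\Xi_1)=1$, even in the plane.

## 7. Discussion and conclusion

The two entries of the minimum in (1.4) describe two obstacles to a small gradient. The iterates must come near the target, which costs its capacity. A discrete step must then land in the target, which costs its volume. Theorem 6.1 shows that these two costs determine the lower envelope exactly.

For the framework of [7], the consequence is that $\Xi_1$ is a real restriction. For $\gamma<1$, it fails at non-degenerate minimizers in dimensions one and two. For $\gamma\le2/3$, it fails on the bounded trajectories of every KŁ function, and this range includes the value $5/8$ suggested in [7]. On the other hand, it holds for $\gamma$ slightly above $2/3$ whenever $\nabla^2F\,\Sigma\,\nabla^2F$ has large rank at the limit.

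Some cases remain open. At minimizers with different orders in different directions, such as that of $x^2+y^4$, we have only the one-sided test of Theorem 6.2. Outside the $p$-slow regime, we treat only polynomial step-sizes. Finally, we have not determined how many noise moments the test requires.
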